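# Sign Switching in Kurtosis-Based Independent Component Analysis Creates Spurious Maxima That a Smooth Objective Function Can Avoid

Claude

*Autonomous unpublished manuscript*

**Abstract**—When super-Gaussian and sub-Gaussian sources coexist, independent component analysis (ICA) commonly switches the sign of each term of its objective function, which amounts to maximizing the sum of absolute kurtoses. This sum has no spurious local maximum for two sources. We prove that it has them for 13 or more suitably chosen sources, even in the real, square, noiseless model with exact statistics. In high dimension, a local maximum can attain an arbitrarily small fraction of the optimum, with the most non-Gaussian source almost absent from every output. We then consider two smooth objectives, the sum of squared kurtoses and the adaptive ICA function (AIF). They have no spurious local maximum when one source is alone in its type and its absolute kurtosis is at least $0.45\max(N,13)^2$ times each of the other $N-1$. For the AIF, those others must also be at most 1. The two results hold together on an open set of 13-source problems, which gives a rigorous advantage of smooth objectives over switching. For 13 nearly Gaussian, symmetric, log-concave sources, the same separation holds for every nonlinearity of polynomial growth with a nonzero fourth Hermite coefficient, and the averaged extended InfoMax rule is also trapped.

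**Index Terms**—Blind source separation, independent component analysis (ICA), kurtosis, orthogonal group, spurious local maximum.

## I. INTRODUCTION

The linear model of ICA is $\mathbf x=\mathbf A\mathbf s$, where $\mathbf s$ consists of $N$ independent real sources and $\mathbf A$ is invertible. After whitening, one looks for an orthogonal $\mathbf W$ that makes the outputs $\mathbf y=\mathbf W\mathbf x$ as non-Gaussian as possible. Kurtosis is a popular measure of non-Gaussianity, partly because extracting a single source by kurtosis meets no spurious local optimum [2].

To extract all the sources at once, an objective function must accommodate both signs of the kurtosis. The usual device gives each output the sign of its current kurtosis. Matsuda and Yamaguchi [1] objected that the resulting objective is not smooth, and derived the smooth AIF as a replacement. This raises the question of whether switching can actually lead to wrong answers that a smooth objective avoids. We show that it can.

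1. The switching objective has spurious local maxima for some kurtoses in every dimension $N\ge13$ (Theorem 1).
2. As $N$ grows, such maxima can be arbitrarily poor (Theorem 2).
3. If one source is alone in its type and sufficiently dominant, the sum of squared kurtoses has no spurious local maximum. Neither does the AIF, provided the other absolute kurtoses are at most 1 (Theorem 3). This covers 13-source problems on which switching fails.
4. For nearly Gaussian versions of those 13 sources, changing the nonlinearity does not remove the failure as long as its fourth Hermite coefficient is nonzero. Squaring the terms does remove it (Theorem 5).

We do not settle whether the smooth objectives are free of spurious maxima for all kurtoses.

Section II reviews earlier work. Section III states the properties of the objective functions, and Section IV treats the extended InfoMax. Section V gives an example, and Section VI concludes. The proofs are in the appendices.

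## II. RELATED WORKS

### A. Objective Functions Based on Kurtosis

The sum of squared kurtoses is due to Comon [3]. The sum of absolute kurtoses was studied by Moreau and Macchi [4], and it is the objective associated with the symmetric fast ICA [5]. The extended InfoMax [6] applies switching to a hyperbolic nonlinearity. For the AIF, [1] shows that the true solution is a local maximum and that global maximization by deflation orders the sources. It does not exclude other local maxima of the joint objective.

### B. Spurious Solutions in ICA

The closest work is that of Ge and Ma [7]. They proved that every local maximum of the sum of absolute kurtoses is separating for two sources, and their simulations always reached separating solutions. Theorem 1 shows that their theorem does not extend to all dimensions.

The literature on one-bit matching [8], [9] treats weights whose signs are fixed correctly in advance. In our setting, the signs are estimated from the outputs.

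Jin [10] proved that every local maximum of the entrywise $\ell_4$ norm on the orthogonal group is a signed permutation. This is the case of equal kurtoses of one sign. The idea of testing a rotation built on a largest entry appears there. We use it in Appendix D, where the new difficulty is the presence of weights of both signs.

Spurious optima of entropy-based and nonpolynomial objectives are known for multimodal sources [11], [12], and have been observed numerically for likelihoods [13]. In [11] and [12], kurtosis serves as the safer alternative. Our examples concern kurtosis itself.

## III. OBJECTIVE FUNCTIONS

### A. Setting

Sources and outputs are indexed by $0,\dots,N-1$. Each source has mean 0, variance 1, and finite kurtosis $\kappa_l=E(s_l^4)-3>-2$. Every such value is attained by a symmetric three-point distribution. Under the orthonormality constraint, $\mathbf B=\mathbf W\mathbf A=(b_{il})$ ranges over the orthogonal group $O(N)$, and the kurtosis of $y_i$ is

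$$t_i=\sum_l\kappa_l b_{il}^4 .$$

For a convex criterion $f\ge0$ with $f(0)=0$, let $\Omega_f(\mathbf B)=\sum_i f(t_i)$. The three criteria compared in [1] give

$$\Omega_{\rm sw}=\sum_i|t_i|,\qquad \Omega_{\rm sq}=\sum_i t_i^2,\qquad \Omega_{\rm AIF}=\sum_i\Upsilon(t_i),$$

where $\Upsilon(t)=t-2\log(1+t/2)$. Up to a factor and an additive constant, $\Omega_{\rm AIF}$ is the AIF with its adaptive weights optimized.

We call $\mathbf B$ *separating* if every column with $\kappa_l\ne0$ contains an entry $\pm1$. Convexity gives $f(t_i)\le\sum_l b_{il}^4f(\kappa_l)$. Hence the maximum of each of the three objectives is $\sum_l f(\kappa_l)$, attained exactly at the separating matrices.

A local maximum that is not separating is *spurious*. A point is *second-order stationary* if the gradient vanishes there and the Hessian is negative semidefinite.

### B. Mathematical Properties

*1) Switching With Thirteen Sources:* Let $n=12$, and let $\mathbf 1\in\mathbb R^n$ be the vector of ones. For $-1<c<1$, define the orthogonal matrix

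$$\mathbf U(c)=\begin{pmatrix}c&-\beta\mathbf 1^T\\ \beta\mathbf 1&\mathbf I-d\,\mathbf 1\mathbf 1^T\end{pmatrix},\qquad d=\frac{1-c}{n},\quad \beta=\sqrt{\frac{1-c^2}{n}}. \tag{1}$$

Put $L^*=22991/276\approx83.3$ and $\boldsymbol\kappa^*=(-L^*,1,\dots,1)\in\mathbb R^{13}$.

**Theorem 1:** Let the kurtosis vector be a nonzero multiple of $\boldsymbol\kappa^*$. Then $\mathbf U(-1/6)$ is a spurious local maximum of $\Omega_{\rm sw}$ with a negative definite Hessian. At this point:

- every output has a kurtosis of the sign opposite to $\kappa_0$;
- $b_{i0}^2<0.082$ and $b_{il}^2<0.82$ for all $i$ and $l$;
- $\Omega_{\rm sw}$ is below $1.6\%$ of its maximum.

All sufficiently close kurtosis vectors have a local maximum with the same properties. For every $N>13$, spurious local maxima also exist on a nonempty open set of kurtosis vectors.

See Appendix B for the proof. The mechanism is as follows. When all outputs have the same sign, source 0 enters the objective only as a penalty, which is smallest when that source is spread evenly. The other twelve sources would be separated better if $c$ increased. To do so, $c$ must pass through zero, which makes source 0 less evenly spread. This creates a barrier.

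*2) Switching With Many Sources:* Local maximization of $\Omega_{\rm sw}$ has no dimension-independent approximation guarantee.

**Theorem 2:** For every sufficiently large $N$, there are one super-Gaussian source $s_0$, $N-1$ sub-Gaussian sources, and a local maximum $\mathbf B$ of $\Omega_{\rm sw}$ such that $s_0$ has the largest absolute kurtosis and

$$\frac{\Omega_{\rm sw}(\mathbf B)}{\max\Omega_{\rm sw}}=O(N^{-1/5}),\qquad \max_i b_{i0}^2=O(N^{-4/5}).$$

See Appendix C for the proof.

*3) Smooth Objectives:* The 13-source problems above, and those of Theorem 2, contain one dominant source that is alone in its type. We now study this class.

**Theorem 3:** Let $\bar\kappa>0$. Assume that each $\kappa_l$ with $l\ge1$ is zero or has the sign opposite to $\kappa_0$, and that $|\kappa_l|\le\bar\kappa$. For the statements about $\Omega_{\rm AIF}$, assume also $\bar\kappa\le1$.

1. Let $|\kappa_0|\ge76\bar\kappa$. A local maximum of $\Omega_{\rm sw}$, $\Omega_{\rm sq}$, or $\Omega_{\rm AIF}$ is separating whenever some output has a kurtos of the same sign as $\kappa_0$.
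2. Let $|\kappa_0|\ge0.45\max(N,13)^2\,\bar\kappa$. Then every second-order stationary point of $\Omega_{\rm sq}$ or $\Omega_{\rm AIF}$ is separating.

See Appendix D for the proof. Any number of the remaining sources may be Gaussian. Part 1 does not depend on $N$. It says that, within this class, the only possible failure is the one seen in Theorems 1 and 2, where one type disappears from the outputs.

### C. Criteria of Non-Gaussianity

Since $0.45\cdot13^2=76.05<L^*$, Theorems 1 and 3 apply to the same sources.

**Corollary 4:** For $N=13$, there is a nonempty open set of kurtosis vectors for which $\Omega_{\rm sw}$ has spurious local maxima, while $\Omega_{\rm sq}$ and $\Omega_{\rm AIF}$ have none.

More generally, let $f\ge0$ be convex with $f(0)=0$, and let $\boldsymbol\kappa=\varepsilon\boldsymbol\kappa^*$.

- If $f$ is not differentiable at 0, then $\Omega_f$ has a spurious local maximum for all small $\varepsilon$ of a suitable sign.
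- If $f$ is $C^2$ near 0 and $f''(0)>0$, then $\Omega_f$ has none for all small $\varepsilon\neq0$.

The separation extends beyond kurtosis. Let $\nu$ be standard Gaussian, and let $G$ be measurable with polynomial growth. Put

$$\gamma_G=\tfrac1{24}E\big(G(\nu)(\nu^4-6\nu^2+3)\big),\qquad J_G(y)=E\,G(y)-E\,G(\nu).$$

Fix independent, bounded, symmetric variables $z_0,\dots,z_{12}$ with variance 1 and kurtosis vector $\boldsymbol\kappa^*/100$. With independent standard Gaussians $\nu_l$, define the sources

$$s_l=\sqrt{1-\varepsilon}\,\nu_l+\sqrt\varepsilon\,z_l. \tag{2}$$

**Theorem 5:** Assume $\gamma_G\ne0$. For all sufficiently small $\varepsilon>0$, the sources (2) have smooth, symmetric, strictly log-concave densities, and the following hold on $O(13)$.

1. $\sum_i|J_G(y_i)|$ has a spurious local maximum.
2. Every local maximum of $\sum_iJ_G(y_i)^2$ is separating.

The assumption holds for $G(u)=u^4$, $\log\cosh u$, and $-e^{-u^2/2}$. Corollary 4 and Theorem 5 are proved in Appendix E.

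## IV. ALGORITHM

The extended InfoMax [6] does not impose orthonormality. Its averaged learning rule is

$$\dot{\mathbf B}=\big(\mathbf I-E(\mathbf y\mathbf y^T)-\operatorname{diag}(k_i)\,E(\tanh(\mathbf y)\mathbf y^T)\big)\mathbf B, \tag{3}$$

where $k_i$ is the sign of

$$E(\operatorname{sech}^2y_i)\,E(y_i^2)-E(y_i\tanh y_i). \tag{4}$$

**Theorem 6:** There is $r^*>0$ with the following property. Let $\mathcal V$ be any sufficiently small closed ball centered at $r^*\mathbf U(-1/6)$. For the sources (2) and all sufficiently small $\varepsilon>0$, there is a nonempty open set of initial matrices from which (3) never leaves $\mathcal V$. In particular, no source is separated along these trajectories.

See Appendix F for the proof. The theorem concerns this gradient rule. We make no claim about the fixed-point iteration of the fast ICA, whose steps are not local.

## V. EXAMPLE

Take twelve sources with the symmetric triangular distribution, whose kurtosis is $-0.6$. Add one impulsive source with kurtosis $0.6L^*\approx49.98$.

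At $\mathbf U(-1/6)$, twelve outputs have kurtosis about $-0.071$, and the remaining output has kurtosis about $-0.009$. Every output appears sub-Gaussian, and every small rotation lowers $\Omega_{\rm sw}$. By Theorem 3, every local maximum of the AIF for the same mixture recovers all thirteen sources.

These values come from closed formulas. We report no simulations and do not estimate how often a random initialization reaches such a point.

## VI. CONCLUSION

Switching between the two types of non-Gaussianity can create local maxima that lose the most non-Gaussian source, and these can be arbitrarily poor in high dimension. On an open set of 13-source problems, the AIF and the sum of squared kurtoses have no spurious maximum while the switching objective does. This gives a mathematical justification for the smooth unification sought in [1].

Two questions remain open. The first is whether the smooth objectives have no spurious maximum for arbitrary kurtoses. In particular, part 2 of Theorem 3 does not cover the sources of Theorem 2. The second is the smallest dimension in which switching fails.

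## APPENDIX A
## DERIVATIVES

Let $H(\mathbf B)=\sum_{i,l}h_{il}(b_{il})$, and put $\mathbf D=(h'_{il}(b_{il})/4)$ and $\mathbf S=\mathbf D\mathbf B^T$. Expand $H$ along $e^{\tau\mathbf T}\mathbf B$ with $\mathbf T$ skew-symmetric. Then $\mathbf B$ is critical if and only if $\mathbf S$ is symmetric, and in that case

$$\tfrac14H''=\tfrac14\sum_{i,l}h''_{il}(b_{il})(\mathbf T\mathbf B)_{il}^2-\operatorname{tr}(\mathbf S\mathbf T^T\mathbf T). \tag{5}$$

Along $\mathbf Be^{\tau\mathbf T}$, the same formula holds with $\mathbf B\mathbf T$ in place of $\mathbf T\mathbf B$ and $\tilde{\mathbf S}=\mathbf B^T\mathbf D$ in place of $\mathbf S$.

For $\Omega_f$ with $f\in C^2$, put $\lambda_i=f'(t_i)$ and $h_{il}(u)=\lambda_i\kappa_lu^4$. The first derivative of $\Omega_f$ equals that of $H$, and

$$\tfrac14\Omega_f''=\tfrac14H''+4\sum_if''(t_i)\Big(\sum_l\kappa_lb_{il}^3(\mathbf T\mathbf B)_{il}\Big)^2. \tag{6}$$

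## APPENDIX B
## PROOF OF THEOREM 1

We need a stability criterion for

$$H(\mathbf B)=\sum_{i=0}^n\sum_{l=1}^nb_{il}^4+\sum_{i=0}^nh(b_{i0}), \tag{7}$$

where $c\ne0$ and $h$ is smooth near $c$ and $\beta$. With the notation of (1), put

$$a=1-d,\qquad \sigma=\sqrt{1-c^2},\qquad \rho=\frac{3(a^2-d^2)}n,$$

$$\mu_1=a^3-(n-1)d^3,\qquad \mu_2=a^3+d^3,$$

$$F=\mu_1-c\beta^2,\qquad F'=\frac{dF}{dc}=\frac{3a^2+3(n-1)d^2-1+3c^2}{n},$$

$$g_0=\frac{h'(c)}{4c},\quad g_1=\frac{h'(\beta)}{4\beta},\quad h_0=\frac{h''(c)}4,\quad h_1=\frac{h''(\beta)}4 .$$

**Lemma 7:** $\mathbf U(c)$ is a critical point of (7) if and only if

$$F=c(g_1-g_0). \tag{8}$$

Its Hessian is then negative definite provided that $\mu_2-3d^2$, $\alpha_0$, $\alpha_{11}$, and $\alpha_{11}\alpha_{22}-\alpha_{12}^2$ are all positive, where

$$\begin{aligned}
\alpha_0&=g_1-h_0-c^2(h_1-g_1)/\sigma^2-F',\\
\alpha_{11}&=\mu_2+c\mu_1-2\sigma^2\beta^2-\rho(1-c)^2-3d^2(1+c^2),\\
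\alpha_{12}&=\sigma\big(F+\rho(1-c)+3c(\beta^2-d^2)\big),\\
\alpha_{22}&=\mu_2+c^2g_0+\sigma^2g_1-h_1-(\rho+3d^2)\sigma^2-3\beta^2c^2 .
\end{aligned}$$

*Proof:* Let $\mathbf e_0$ be the zeroth coordinate vector and $\mathbf e=(0,\mathbf 1)/\sqrt n$. Let $\mathcal E$ be the orthogonal complement of these two vectors.

On $\mathcal E$, we have $\mathbf U=\mathbf I$ and $\mathbf D=\tilde{\mathbf S}=\mu_2\mathbf I$. In the basis $(\mathbf e_0,\mathbf e)$,

$$\mathbf U=\begin{pmatrix}c&-\sigma\\ \sigma&c\end{pmatrix},\quad
\mathbf D=\begin{pmatrix}cg_0&-\sigma\beta^2\\ \sigma g_1&\mu_1\end{pmatrix},\quad
\tilde{\mathbf S}=\begin{pmatrix}c^2g_0+\sigma^2g_1&\sigma F\\ \sigma c(g_1-g_0)&\sigma^2\beta^2+c\mu_1\end{pmatrix}. \tag{9}$$

Symmetry of $\tilde{\mathbf S}$ is therefore equivalent to (8).

Simultaneous permutations of the rows and columns $1,\dots,n$ preserve $H$ and fix $\mathbf U$. Under this group, the skew-symmetric matrices split into the trivial representation, $\Lambda^2\mathcal E$, and two copies of the standard representation $\mathcal E$. These three irreducible types are distinct, so the Hessian has no cross terms between them. We treat them in turn.

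*Trivial part.* This is the tangent to the curve $\mathbf U(c)$. The derivative of $H(\mathbf U(c))/4$ is $F+c(g_0-g_1)$. Since $d\beta/dc=-c/(n\beta)$, its second derivative is $-\alpha_0$.

*The part $\Lambda^2\mathcal E$.* Here $\mathbf U\mathbf T=\mathbf T$, whose diagonal, zeroth row, and zeroth column vanish. By (5), $-H''/4=(\mu_2-3d^2)\|\mathbf T\|_F^2$.

*Standard parts.* For $\boldsymbol\xi,\boldsymbol\eta\in\mathcal E$, let

$$\mathbf T=\boldsymbol\xi\mathbf e^T-\mathbf e\boldsymbol\xi^T+\boldsymbol\eta\mathbf e_0^T-\mathbf e_0\boldsymbol\eta^T,\qquad \boldsymbol\zeta=c\boldsymbol\xi+\sigma\boldsymbol\eta .$$

Then

$$\mathbf U\mathbf T=(\boldsymbol\xi\mathbf e^T-\mathbf e\boldsymbol\zeta^T)+\boldsymbol\eta\mathbf e_0^T+\mathbf e_0(\sigma\boldsymbol\xi-c\boldsymbol\eta)^T .$$

The first bracket has squared norm $|\boldsymbol\xi|^2+|\boldsymbol\zeta|^2$ and diagonal $(\boldsymbol\xi-\boldsymbol\zeta)/\sqrt n$. Hence (5) and (9) give

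$$\begin{aligned}
-\tfrac14H''={}&(\mu_2+\sigma^2\beta^2+c\mu_1)|\boldsymbol\xi|^2+2\sigma F\,\boldsymbol\xi^T\boldsymbol\eta+(\mu_2+c^2g_0+\sigma^2g_1-h_1)|\boldsymbol\eta|^2\\
&-\rho|\boldsymbol\xi-\boldsymbol\zeta|^2-3d^2(|\boldsymbol\xi|^2+|\boldsymbol\zeta|^2)-3\beta^2|\sigma\boldsymbol\xi-c\boldsymbol\eta|^2\\
={}&\alpha_{11}|\boldsymbol\xi|^2+2\alpha_{12}\,\boldsymbol\xi^T\boldsymbol\eta+\alpha_{22}|\boldsymbol\eta|^2 .
\end{aligned}$$

The stated conditions make all three parts negative definite. □

We apply the lemma twice with $n=12$.

- **Case I:** $c=-1/6$ and $h(u)=-Lu^4$. Here $a=65/72$, $\beta^2=35/432$, and $h_j=3g_j$. Equation (8) reads $275892/373248=23L/2592$, so $L=L^*$.
- **Case II:** $c=-1/16$ and $h(u)=3R|u|^{4/3}$. Here $a=175/192$, $\beta^2=85/1024$, $h_j=g_j/3$, and $g_0=(85/4)^{1/3}g_1$. We define $R=g_1\beta^{2/3}>0$ by (8).

In both cases, let

$$\tau_0=n\beta^4-|g_0|c^2,\qquad \tau_1=a^4+(n-1)d^4-|g_1|\beta^2 .$$

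Table I lists the resulting values. The conditions of Lemma 7 hold in both cases, and $\tau_0,\tau_1>0$.

**TABLE I. Values of the closed formulas, rounded to the digits shown**

| Quantity | Case I | Case II |
|---|---|---|
| $\mu_1$ | 0.7257 | 0.7496 |
| $\mu_2$ | 0.7367 | 0.7579 |
| $\rho$ | 0.2014 | 0.2057 |
| $F$ | 0.7392 | 0.7548 |
| $F'$ | 0.1534 | 0.1469 |
| $g_0$ | −2.3139 | 18.8993 |
| $g_1$ | −6.7489 | 6.8233 |
| $\mu_2-3d^2$ | 0.708 | 0.734 |
| $\alpha_0$ | 0.425 | 0.394 |
| $\alpha_{11}$ | 0.155 | 0.290 |
| $\alpha_{12}$ | 0.925 | 0.957 |
| $\alpha_{22}$ | 14.128 | 5.125 |
| $\alpha_{11}\alpha_{22}-\alpha_{12}^2$ | 1.33 | 0.57 |
| $\tau_0$ | 0.0145 | 0.0089 |
| $\tau_1$ | 0.118 | 0.124 |

Multiplying $\boldsymbol\kappa$ by a nonzero constant only rescales $\Omega_{\rm sw}$, so we may compute with $\boldsymbol\kappa=\boldsymbol\kappa^*$. At $\mathbf U(-1/6)$, the output kurtoses are $\tau_0,\tau_1,\dots,\tau_1$ of Case I. All are positive, so $\Omega_{\rm sw}$ coincides with (7) nearby, and Lemma 7 applies.

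The value there is $\tau_0+12\tau_1<1.44$, whereas the maximum is $12+L^*>95.3$. The bounds on the entries follow from (1). The implicit function theorem gives persistence under small changes of $\boldsymbol\kappa$.

For $N>13$, append sources with $|\kappa_j|>8$ and take $\mathbf B=\mathbf U(-1/6)\oplus\mathbf I$. By (9), the original block of $\mathbf S$ has norm less than 8. The new diagonal entries of $\mathbf S$ are $|\kappa_j|$.

The new directions perturb, to first order, only entries with $b_{il}=0$, where $h_{il}''=0$. They therefore decouple from the old directions in (5), and only the trace term remains. That term is positive definite on them because $|\kappa_j|>8$. The Hessian is again negative definite, and persistence follows as before. □

## APPENDIX C
## PROOF OF THEOREM 2

Take $R$ from Case II. Let $N=13+m$, $\Gamma=m^{2/5}$, and $L=\Gamma^4/R^3$. Let $\boldsymbol\kappa$ consist of $-L$, twelve entries 1, and $m$ entries $\Gamma$. Multiplication by $-1/\Gamma$ turns these into admissible kurtoses of the required signs.

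We construct a local maximum of $H=\sum_it_i$ at which every $t_i$ is positive. All limits are for $m\to\infty$.

*Step 1: A compact region.* Split the rows into groups of sizes $13$ and $m$, and the columns into groups of sizes $1$, $12$, and $m$:

$$\mathbf B=\begin{pmatrix}L^{-1/4}\mathbf w&\mathbf X&\mathbf Y\\ \mathbf v&\mathbf Z&\mathbf C\end{pmatrix}.$$

Write $\mathbf U(-1/16)=(\mathbf u^*,\mathbf X^*)$. For $\mathbf X$ near $\mathbf X^*$, let $\mathbf u=\mathbf u(\mathbf X)$ be the unit vector near $\mathbf u^*$ that is orthogonal to the columns of $\mathbf X$. Define

$$J(\mathbf X,\mathbf w)=\sum_{i,l}x_{il}^4-\sum_iw_i^4+4R^{3/4}\mathbf u^T\mathbf w .$$

The unique maximizer in $\mathbf w$ satisfies $w_i^3=R^{3/4}u_i$. If $\mathbf X$ has orthonormal columns, the resulting value is the function (7) of Case II at $(\mathbf u,\mathbf X)$. Let $\mathbf w^*$ be this maximizer for $\mathbf X^*$, and let $J^*=J(\mathbf X^*,\mathbf w^*)$.

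By Lemma 7, we can fix $0<r\le1/40$ such that, on the set

$$\|\mathbf X-\mathbf X^*\|_F\le r,\qquad |\mathbf w-\mathbf w^*|\le r, \tag{10}$$

we have $\mathbf u^T\mathbf w>0$, and $(\mathbf X^*,\mathbf w^*)$ is the unique maximizer of $J$ subject to $\mathbf X^T\mathbf X=\mathbf I$. Let $\mathcal D\subset O(N)$ be the compact set defined by (10) and by $\epsilon_j:=1-c_{jj}\le r$ for all $j$.

*Step 2: An upper bound on $\mathcal D$.* Let $\|\cdot\|_*$ denote the sum of singular values. Define the nonnegative quantities

$$\Delta_1=\|\mathbf Z\|_F^2,\qquad \Delta_2=\|\mathbf C\|_*-\operatorname{tr}\mathbf C,\qquad \Delta_3=\sum_j\Big(v_j^2-\frac{|\mathbf v|^2}m\Big)^2 .$$

Put $\mathbf X_+=(L^{-1/4}\mathbf w,\mathbf X)$. We have $\mathbf X_+\mathbf X_+^T=\mathbf I-\mathbf Y\mathbf Y^T$ and $\mathbf C^T\mathbf C=\mathbf I-\mathbf Y^T\mathbf Y$. Hence $\|\mathbf C\|_*=m-13+\|\mathbf X_+\|_*$.

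Removing the component along $\mathbf u$ from the first column of $\mathbf X_+$ leaves a matrix of rank 12. Its squared Frobenius norm is $12-\Delta_1+O(L^{-1/2})$, and each singular value $\varsigma$ is at most $(1+\varsigma^2)/2$. Therefore

$$\sum_j\epsilon_j=m-\operatorname{tr}\mathbf C\ge1-L^{-1/4}\mathbf u^T\mathbf w+\tfrac12\Delta_1+\Delta_2-O(L^{-1/2}). \tag{11}$$

Next write $\mathbf C=\mathbf C_0\mathbf O$, with $\mathbf C_0=(\mathbf C\mathbf C^T)^{1/2}$ and $\mathbf O$ orthogonal. Since $0\preceq\mathbf C_0\preceq\mathbf I$,

$$\|\mathbf C-\mathbf C_0\|_F^2\le\|\mathbf C_0^{1/2}(\mathbf O-\mathbf I)\|_F^2=2\Delta_2,\qquad (\mathbf I-\mathbf C_0)^2\preceq\mathbf I-\mathbf C_0^2=\mathbf v\mathbf v^T+\mathbf Z\mathbf Z^T .$$

Let a subscript $j$ denote the $j$th row. Since the rows of $\mathbf B$ have unit length,

$$2\epsilon_j=v_j^2+|\mathbf Z_j|^2+|(\mathbf C-\mathbf I)_j|^2\le3v_j^2+3|\mathbf Z_j|^2+2|(\mathbf C-\mathbf C_0)_j|^2 .$$

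Thus

$$\epsilon_j\le\tfrac32v_j^2+\theta_j,\qquad \theta_j\ge0,\qquad \sum_j\theta_j\le\tfrac32\Delta_1+2\Delta_2 . \tag{12}$$

Multiply the first inequality by $\epsilon_j\le r$ and use $\frac32v_j^2\epsilon_j\le\frac12\epsilon_j^2+\frac98v_j^4$. This gives $\epsilon_j^2\le\frac94v_j^4+2r\theta_j$, and so

$$10\sum_j\epsilon_j^2\le23\sum_jv_j^4+\Delta_1+\Delta_2 . \tag{13}$$

We now bound the three groups of columns.

- In the column containing $c_{jj}$, the sum of fourth powers is at most $(1-\epsilon_j)^4+(2\epsilon_j)^2\le1-4\epsilon_j+10\epsilon_j^2$.
- The fourth powers of the entries of $\mathbf Z$ sum to at most $\Delta_1$.
- We have $\sum_jv_j^4=|\mathbf v|^4/m+\Delta_3$ and $|\mathbf v|^2=1-O(L^{-1/2})$.

Combine these with (11) and (13). We have $\Gamma L^{-1/4}=R^{3/4}$, while $\Gamma L^{-1/2}$, $L^{1/2}/m$, and $\Gamma/m$ tend to 0. With $H_0=\Gamma(m-4)-L/m$, we obtain, uniformly on $\mathcal D$,

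$$H\le H_0+J(\mathbf X,\mathbf w)-(\Gamma-1)\Delta_1-3\Gamma\Delta_2-(L-23\Gamma)\Delta_3+o(1). \tag{14}$$

*Step 3: A matching point.* Let $\mathbf e$ be the unit vector with entries $m^{-1/2}$ in the last $m$ coordinates, and extend 13-dimensional vectors by zeros. Let $\mathbf B_0$ be the orthogonal matrix that

- has zeroth column $\mathbf e$ and next twelve columns $\mathbf X^*$;
- maps $\mathbf e$ to $-\mathbf u^*$;
- fixes the vectors in the last $m$ coordinates that are orthogonal to $\mathbf e$.

Multiply $\mathbf B_0$ on the left by the small rotation in the plane of $\mathbf e$ and $\mathbf w^*$ that sends $\mathbf e$ to

$$L^{-1/4}\mathbf w^*+(1-L^{-1/2}|\mathbf w^*|^2)^{1/2}\,\mathbf e .$$

The product satisfies

$$\mathbf w=\mathbf w^*,\quad \mathbf X=\mathbf X^*+o(1),\quad \sum_jv_j^4\le\frac1m,\quad \epsilon_j=\frac{1-L^{-1/4}\mathbf u^{*T}\mathbf w^*}{m}.$$

It lies in $\mathcal D$ for large $m$. Since $c_{jj}^4\ge1-4\epsilon_j$, it has $H\ge H_0+J^*-o(1)$.

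*Step 4: The maximizer is interior.* Let $\mathbf B$ maximize $H$ on $\mathcal D$. Since $J$ is bounded on (10), Steps 2 and 3 imply $\Delta_1\to0$. Every limit point of $\mathbf X$ therefore has orthonormal columns, and $\limsup J\le J^*$. Using (14) again gives

$$(\mathbf X,\mathbf w)\to(\mathbf X^*,\mathbf w^*),\qquad \Delta_2\to0,\qquad L\Delta_3\to0 .$$

In particular, $\max_jv_j^2\le1/m+\sqrt{\Delta_3}=o(L^{-1/2})$, and (12) gives $\max_j\epsilon_j\to0$. All the constraints defining $\mathcal D$ are eventually strict, so $\mathbf B$ is a local maximum of $H$.

For the first 13 rows, $t_i\ge\sum_lx_{il}^4-w_i^4$, which tends to $\tau_0$ or $\tau_1$ of Case II. For the other rows, $t_j\ge\Gamma c_{jj}^4-Lv_j^4>0$. Hence $\Omega_{\rm sw}=H$ near $\mathbf B$.

Finally, $\Omega_{\rm sw}(\mathbf B)\le12+m\Gamma=O(m^{7/5})$, whereas $\max\Omega_{\rm sw}\ge L=m^{8/5}/R^3$. Every $b_{i0}^2$ is $O(L^{-1/2})=O(m^{-4/5})$. □

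## APPENDIX D
## PROOF OF THEOREM 3

Write $p_{kl}=b_{kl}^2$ and $q_{kl}=\lambda_k\kappa_lp_{kl}$.

**Lemma 8:** Let $f$ be convex and $C^2$, and let $\mathbf B$ be second-order stationary for $\Omega_f$. For any $(i,j)$, with $p=p_{ij}$,

$$3q_{ij}(1-p)^2+(3p-1)(V_1+V_2)+3V_3+4f''(t_i)\,p\,(\kappa_jp-t_i)^2\le0, \tag{15}$$

where

$$V_1=\sum_{l\ne j}q_{il}p_{il},\qquad V_2=\sum_{k\ne i}q_{kj}p_{kj},\qquad V_3=\sum_{k\ne i,\ l\ne j}q_{kl}p_{kj}p_{il}.$$

*Proof:* Let $\mathbf b_j$ be the $j$th column and $\mathbf e_i$ the $i$th coordinate vector. Take $\mathbf T=\mathbf e_i\mathbf b_j^T-\mathbf b_j\mathbf e_i^T$. Then $(\mathbf T\mathbf B)_{kl}=\delta_{ki}\delta_{lj}-b_{kj}b_{il}$, so the first term of (5) is

$$3\big(q_{ij}(1-p)^2+pV_1+pV_2+V_3\big).$$

The matrix $\mathbf S$ is symmetric, and $(\mathbf S\mathbf b_j)_k=q_{kj}b_{kj}$. Therefore

$$\operatorname{tr}(\mathbf S\mathbf T^T\mathbf T)=S_{ii}+\mathbf b_j^T\mathbf S\mathbf b_j-2b_{ij}(\mathbf S\mathbf b_j)_i=V_1+V_2 .$$

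In (6), keep the term of row $i$ and drop the other terms, which are nonnegative. □

*Normalization.* Divide all kurtoses by $\pm\bar\kappa$ and rescale the argument of $f$ accordingly, so that $\kappa_0=L\ge76$ and $\kappa_l\in[-1,0]$ for $l\ge1$. For the smooth objectives, we use only $f'(0)=0$, $f''>0$, and

$$|f'(-1)|\le\tfrac54f'(8),\qquad 0.98\,|f'(-\tau)|\le\tau f''(-\tau)\quad(0\le\tau\le1). \tag{16}$$

These hold for a quadratic $f$. For $f(t)=\Upsilon(\omega t)$ with $\omega=\pm\bar\kappa$,

$$f'(t)=\frac{\omega^2t}{2+\omega t},\qquad \frac{tf''(t)}{f'(t)}=\frac2{2+\omega t}.$$

If $0<\omega\le1$, then $|f'(-1)|\le\omega^2$, $f'(8)\ge0.8\omega^2$, and the ratio is at least 1 for $t<0$. If $\omega<0$, the original kurtosis of source 0 exceeds $-2$, so $|\omega|<2/76$. The ratio then exceeds $0.98$ on $[-1,0)$, and $|f'(-1)|\le f'(8)$. Thus (16) holds in both cases.

At a local maximum of $\Omega_{\rm sw}$, put $\lambda_k=1$ if $t_k>0$ and $\lambda_k=-1$ otherwise. The function $\sum_k\lambda_kt_k$ is at most $\Omega_{\rm sw}$ and equals it at this point, so it also has a local maximum there. Hence (15) holds without its last term.

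We apply (15) with $j=0$. Put $p_k=p_{k0}$ and $u_k=\sum_{l\ge1}|\kappa_l|p_{kl}^2\le(1-p_k)^2$. Then

$$t_k=Lp_k^2-u_k,\quad V_1=-\lambda_iu_i,\quad V_2=L\sum_{k\ne i}\lambda_kp_k^2,\quad V_3=-\sum_{k\ne i}\lambda_kp_k\pi_k,$$

where $\pi_k=\sum_{l\ge1}|\kappa_l|p_{kl}p_{il}\ge0$ and $\sum_k\pi_k\le1-p$.

*Step 1: If some $t_k$ is positive, source 0 is separated.* Choose $i$ to maximize $\lambda_ip_i$, which is then positive. It follows that

$$V_2\le L\lambda_ip(1-p),\qquad V_3\ge-\lambda_ip(1-p).$$

If $p\le1/3$, then $(3p-1)V_1\ge0$. The left side of (15) is at least $\lambda_ip(1-p)(2L-3)>0$, a contradiction.

Suppose that $1/3<p<1$. Then $t_i\ge(L-4)/9\ge8$. Every $t_k$ is at least $-1$, so $\lambda_k\ge-\frac54\lambda_i$ by (16). This bound is immediate for the switching weights. Consequently,

$$V_1\ge-\lambda_i(1-p)^2,\qquad V_2\ge-\tfrac54L\lambda_i(1-p)^2 .$$

We also have $V_3\ge-2\lambda_i(1-p)^2$. For $p\le2/3$, this follows from the earlier bound on $V_3$. For $p>2/3$ and $k\ne i$, we have $p_k\le1-p$ and $t_k\le L(1-p)^2\le t_i$. Then $\lambda_k\le\lambda_i$, which gives the claim.

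The left side of (15) is thus at least

$$\lambda_i(1-p)^2\Big(\frac{(5-3p)L}4-8\Big)>0,$$

again a contradiction. Hence $p=1$.

*Step 2: If source 0 is separated, $\mathbf B$ is separating.* The remaining rows have $t_k\le0$, so every $q_{kl}$ is nonnegative. If $\mathbf B$ is not separating, some entry has $0<p_{kl}<1$ and $q_{kl}>0$.

In the manner of [10], choose among these entries one with the largest value $q=q_{ij}$. Then $0\le V_1,V_2\le q(1-p)$ and $V_3\ge0$. The left side of (15) is at least $3q(1-p)^2$ if $p\ge1/3$, and at least $q(1-p)(1+3p)$ if $p<1/3$. Both are positive, a contradiction.

Steps 1 and 2 prove part 1.

*Step 3: Under the hypothesis of part 2, some $t_k$ is positive.* Suppose that every $t_k\le0$, and choose $i$ to maximize $p_i$. Then $p\ge1/N$, so

$$0.45\le Lp^2\le1,\qquad p<\tfrac13,\qquad Lp\ge\sqrt{76.05\cdot0.45}=5.85,\qquad 0\le-t_i\le0.55 .$$

We have $V_2\le0$, $V_3\ge0$, and $0\le V_1\le|\lambda_i|$. Dividing (15) by $Lp$ and using (16) yields

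$$1.8\,f''(t_i)\le4Lp^2f''(t_i)\le|\lambda_i|\Big(3+\frac1{5.85}\Big)\le\frac{0.55}{0.98}\Big(3+\frac1{5.85}\Big)f''(t_i)<1.79\,f''(t_i).$$

This is impossible because $f''>0$. Steps 1 and 2 now prove part 2. □

## APPENDIX E
## PROOFS OF COROLLARY 4 AND THEOREM 5

We use the following persistence property. If continuous functions converge uniformly near a strict local maximum of their limit, then they have local maxima converging to it. This follows by maximizing over a small closed ball.

*Corollary 4:* For the first statement, take a small neighborhood of $-0.6\,\boldsymbol\kappa^*$ and apply Theorems 1 and 3.

If $f$ is not differentiable at 0, one of its one-sided derivatives is nonzero. Let $\varepsilon$ tend to 0 from that side. Near $\mathbf U(-1/6)$, the function $\Omega_f/|\varepsilon|$ converges uniformly to a positive multiple of the function (7) of Case I, and persistence applies.

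If $f$ is $C^2$ near 0 with $f''(0)>0$, then $f(\varepsilon t)/\varepsilon^2$ converges in $C^2$ to a quadratic on bounded intervals. Hence (16) holds for small $\varepsilon$, and Appendix D applies. □

*Theorem 5:* The density of $s_l$ is smooth and symmetric. The second derivative of its negative logarithm is

$$\frac1{1-\varepsilon}-\frac{\varepsilon\operatorname{Var}(z_l\mid s_l)}{(1-\varepsilon)^2}.$$

This is positive for small $\varepsilon$, because $z_l$ is bounded.

For a unit vector $\mathbf b$, the output $\mathbf b^T\mathbf s$ has the law of $\sqrt{1-\varepsilon}\,\nu+\sqrt\varepsilon\,\mathbf b^T\mathbf z$. The function $(\delta,z)\mapsto E\,G(\sqrt{1-\delta^2}\,\nu+\delta z)$ is smooth for $|\delta|<1$. By Mehler's formula, its coefficient of $\delta^k$ is

$$\frac{E\big(G(\nu)\,\mathrm{He}_k(\nu)\big)}{k!}\,\mathrm{He}_k(z),$$

where $\mathrm{He}_k$ is the monic Hermite polynomial.

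Now $E\,\mathrm{He}_k(\mathbf b^T\mathbf z)$ vanishes for $k=1,2,3$. For $k=4$, it equals $t(\mathbf b):=\sum_l\kappa_l^*b_l^4/100$. Taylor's theorem therefore gives

$$\varepsilon^{-2}J_G(\mathbf b^T\mathbf s)\longrightarrow\gamma_G\,t(\mathbf b)\quad\text{in }C^2\text{ on the unit sphere.} \tag{17}$$

Part 1 follows from Theorem 1 and persistence.

For part 2, (17) shows that $\varepsilon^{-4}\sum_iJ_G(y_i)^2$ converges in $C^2$ to $\gamma_G^2\Omega_{\rm sq}$. Its local maxima can accumulate only at second-order stationary points of $\Omega_{\rm sq}$. By Theorem 3, these are the signed permutation matrices $\mathbf P$.

At such a $\mathbf P$, the matrix $\mathbf S$ is diagonal and positive, and the other terms of (5) and (6) vanish. Hence, for small $\varepsilon$, the objective at $\mathbf Pe^{\mathbf T}$ is strictly concave in $\mathbf T$ on a fixed ball around 0.

By symmetry of the sources, this function is invariant under conjugation of $\mathbf T$ by diagonal sign matrices. Its gradient at $\mathbf T=0$ therefore vanishes, and $\mathbf P$ is its only local maximum in that ball. This proves part 2.

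Finally, suppose that $G$ is smooth and even, and that $G'(u)/u$ strictly decreases in $|u|$. Integration by parts gives

$$24\gamma_G=E\Big(\nu^2(\nu^2-3)\frac{G'(\nu)}{\nu}\Big)<0, \tag{18}$$

because $E(\nu^2(\nu^2-3))=0$. This covers $-e^{-u^2/2}$ and $\log\cosh(ru)$ for every $r>0$. For $G(u)=u^4$, we have $\gamma_G=1$. □

## APPENDIX F
## PROOF OF THEOREM 6

Write the rows of $\mathbf B$ as $r_i\mathbf b_i$ with $r_i>0$ and $|\mathbf b_i|=1$. Let $\gamma(r)$ be $\gamma_G$ for $G(u)=\log\cosh(ru)$. It is negative by (18). When every $k_i=1$, rule (3) is the natural gradient flow of

$$\ell(\mathbf B)=\log|\det\mathbf B|-\sum_iE\big(y_i^2/2+\log\cosh y_i\big),$$

so $\ell$ does not decrease along it.

The expansion (17) is locally uniform in $r_i$. Thus

$$\ell=\ell_0+\varepsilon^2\ell_1+o(\varepsilon^2),\qquad \ell_1=-\sum_i\gamma(r_i)\,t(\mathbf b_i),$$

where $\ell_0$ is the value of $\ell$ for Gaussian sources.

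Let $r^*$ be the unique maximizer of the strictly concave function $\log r-r^2/2-E\log\cosh(r\nu)$. By Hadamard's inequality, the maximizers of $\ell_0$ form the set $r^*O(13)$. On this set, $\ell_1$ is a positive multiple of the function (7) of Case I. It therefore has a strict local maximum there at $\mathbf B^*=r^*\mathbf U(-1/6)$.

Let $\mathbf B_\varepsilon$ maximize $\ell$ on a small closed ball $\mathcal V$ centered at $\mathbf B^*$. Comparison with $\mathbf B^*$ gives

$$\ell_0(\mathbf B_\varepsilon)\to\max\ell_0,\qquad \ell_1(\mathbf B_\varepsilon)\ge\ell_1(\mathbf B^*)-o(1).$$

Hence $\mathbf B_\varepsilon\to\mathbf B^*$ for any choice of maximizers. For small $\varepsilon$, the set

$$\mathcal O=\{\mathbf B\in\mathcal V:\ \ell(\mathbf B)>\max_{\partial\mathcal V}\ell\}$$

is therefore open and nonempty.

It remains to check the signs. The statistic (4) equals $E\,\tilde G(\mathbf b_i^T\mathbf s)$, where

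$$\tilde G(u)=r_i^2\operatorname{sech}^2(r_iu)-r_iu\tanh(r_iu).$$

Gaussian integration by parts gives $E\,\tilde G(\nu)=0$ and $\gamma_{\tilde G}=-4\gamma(r_i)>0$. If $\mathcal V$ is small, every $t(\mathbf b_i)$ is bounded below by a positive constant on $\mathcal V$. By (17), every $k_i$ equals 1 throughout $\mathcal V$ for small $\varepsilon$.

Along a trajectory starting in $\mathcal O$, the value of $\ell$ does not decrease, so the trajectory cannot reach $\partial\mathcal V$. Since $\mathbf B^*$ has no zero entry, no matrix in a sufficiently small $\mathcal V$ separates any source. □

## REFERENCES

[1] Y. Matsuda and K. Yamaguchi, "A unifying objective function of independent component analysis for ordering sources by non-Gaussianity," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018, doi: 10.1109/TNNLS.2018.2806959.

[2] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, 1995.

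[3] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[4] E. Moreau and O. Macchi, "High-order contrasts for self-adaptive source separation," *Int. J. Adapt. Control Signal Process.*, vol. 10, 1996.

[5] J. Miettinen, S. Taskinen, K. Nordhausen, and H. Oja, "Fourth moments and independent component analysis," *Statist. Sci.*, vol. 30, 2015.

[6] T.-W. Lee, M. Girolami, and T. J. Sejnowski, "Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources," *Neural Comput.*, vol. 11, no. 2, pp. 417–441, 1999.

[7] F. Ge and J. Ma, "Analysis of the kurtosis-sum objective function for ICA," in *Proc. Int. Symp. Neural Networks*, 2008.

[8] Z.-Y. Liu, K.-C. Chiu, and L. Xu, "One-bit-matching conjecture for independent component analysis," *Neural Comput.*, vol. 16, 2004.

[9] J. Ma, Z. Liu, and L. Xu, "A further result on the ICA one-bit-matching conjecture," *Neural Comput.*, vol. 17, 2005.

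[10] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[11] F. Vrins and M. Verleysen, "Information theoretic versus cumulant-based contrasts for multimodal source separation," *IEEE Signal Process. Lett.*, vol. 12, no. 3, 2005.

[12] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.

[13] F. Ge and J. Ma, "Spurious solution of the maximum likelihood approach to ICA," *IEEE Signal Process. Lett.*, vol. 17, no. 7, 2010.
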